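# A Sign Operator and Method for the Exact Hull of Random Interval Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the interval hull of an interval linear system is NP-hard, so fast solvers work with a preconditioned relaxation. We show that the original system is tractable for Gaussian data. Let the midpoints of the matrix and of the right-hand side be independent standard normal variables, and let all entries have the same absolute tolerance, or the same relative tolerance. With probability tending to one, and for all values of the tolerance, a deterministic algorithm computes the exact hull, or detects singularity, in polynomially many real arithmetic operations. Unequal radii are also allowed if each depends only on its own midpoint and the rows and columns of the augmented radius matrix have norm at most $\lceil\ln n\rceil^{1/8}/n$. The answer is correct on every input. The degree of the polynomial is very large, and the result is a theoretical one.

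## 1 Introduction

The basic task for a linear system with interval coefficients is to find the smallest box containing all its solutions. This task is NP-hard [17], as is testing whether an interval matrix contains a singular matrix [13]. The exact algorithms [9, 14, 18] take exponential time in the worst case.

The usual remedy is preconditioning by the midpoint inverse. The hull of the resulting system has a closed form [11, 15], and Hladík's magnitude method [8] approximates it cheaply. However, preconditioning enlarges the solution set, sometimes substantially even for narrow data [16]. Hladík tests his method on random midpoints with equal radii, and he leaves non-preconditioned systems as an open problem. We solve such systems exactly, for normally distributed midpoints.

We use the following notation. Interval quantities are in boldface, $A^c$ and $A^\Delta$ are the midpoint and radius of $\mathbf A$, and $\operatorname{mag}$ is the entrywise largest absolute value. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The all-ones vector is $e$, the entrywise product is $\circ$, and $D_y$ is the diagonal matrix with diagonal $y$. For a number or an interval $\mathbf t$, we put $\operatorname{Sgn}(\mathbf t)=[-1,1]$ if $0\in\mathbf t$; otherwise $\operatorname{Sgn}(\mathbf t)$ is the common sign of its elements. It acts entrywise on vectors.

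Consider $\mathbf Ax=\mathbf b$ with $n$ equations and $n$ unknowns. By the Oettli–Prager theorem [12], its solution set is
$$\Sigma=\{x:\ |A^cx-b^c|\le A^\Delta|x|+b^\Delta\}.\tag{1}$$
The matrix $\mathbf A$ is *singular* if it contains a singular matrix, that is, if $|A^cx|\le A^\Delta|x|$ for some $x\ne0$. Otherwise it is *regular*. To *solve* the system means to report that $\mathbf A$ is singular if it is, and to compute the exact interval hull of $\Sigma$ if it is not. We count arithmetic operations, square roots and comparisons of real numbers.

In the *Gaussian model*, the entries of $(A^c\,|\,b^c)$ are independent standard normal variables. Each radius is a prescribed measurable function of the midpoint of the same entry. These functions may be constant, may differ between entries, and may depend on $n$. Put $\ell:=\lceil\ln n\rceil$ and $\omega:=\ell^{1/8}/n$, and consider the condition
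$$\text{every row and every column of }(A^\Delta\,|\,b^\Delta)\text{ has norm at most }\omega.\tag{2}$$

**Theorem 1.** *There are an absolute constant $c$ and a deterministic algorithm that solves every square interval linear system and has the following property. In the Gaussian model, the probability that (2) holds and the algorithm uses more than $n^c$ operations is $O(1/n)$.*

For the two standard kinds of tolerance, condition (2) reaches beyond the point where $\mathbf A$ becomes singular. It can therefore be dropped.

**Theorem 2.** *Let the midpoints be as in the Gaussian model. Let $(A^\Delta\,|\,b^\Delta)=\delta E$, where $E$ is either the all-ones matrix or $|(A^c\,|\,b^c)|$. There is an always correct deterministic algorithm that, with probability $1-o(1)$, solves the system in $n^{O(1)}$ operations for every $\delta\ge0$ simultaneously. For the all-ones matrix, it also computes the regularity radius, that is, the least $\delta$ for which $\mathbf A$ is singular.*

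The closest earlier results concern narrow intervals. If the signs of the inverse are constant over $\mathbf A$, few sign vectors have to be examined [14], and sufficiently narrow problems are almost always easy [10]. Orthant searches for the hull [9] and for the regularity radius [7] are not a priori exponential, but we know of no polynomial bound for them on random data. Example 1 shows that $\Sigma$ typically meets superpolynomially many orthants well before $\mathbf A$ becomes singular. A probabilistic analysis is known for another NP-hard interval problem, the maximal sample variance [1].

Our method removes $o(\log n)$ columns of $A^c$. The pseudoinverse of the rest is small enough for an interval operator to determine most of the signs in the optimality conditions. We branch on the few parameters created by the removal, and the unused equations discard most branches. In the end, $O(\log n)$ signs remain to be enumerated.

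Three ideas come from elsewhere. The description of extremal solutions by sign vectors is due to Rohn [14]. Enumerating a small core of undecided variables is used for random knapsack problems [5] and in [1]. Our decoupling argument is a variant of the leave-one-out technique; see, e.g., [19].

## 2 New interval operator

Suppose that $A^c$ is nonsingular. For $y,z\in\{\pm1\}^n$ and $\tau\in[0,1]$, write
$$A_{yz}(\tau):=A^c-\tau D_yA^\Delta D_z,\qquad b_y(\tau):=b^c+\tau D_yb^\Delta .$$
Let $\mathbf A(\tau)x=\mathbf b(\tau)$ be the system with all radii multiplied by $\tau$.

A point $(x,\xi,\lambda,\tau)\in\mathbb R^n\times\mathbb R\times\mathbb R^n\times[0,1]$ with $(x,\xi)\neq0$ and $\lambda\ne0$ is *$i$-critical* if
$$A^cx+\xi b^c\in\tau\operatorname{Sgn}(\lambda)\circ(A^\Delta|x|+|\xi|b^\Delta),\tag{3}$$
$$((A^c)^T\lambda)_j\in\tau\operatorname{Sgn}(x_j)\,((A^\Delta)^T|\lambda|)_j\qquad\text{for all }j\ne i.\tag{4}$$
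A pair $(y,z)$ is *critical* if $D_y\lambda\ge0$ and $D_zx\ge0$ for some $i$ and some $i$-critical point. The next statement is a variant of the characterizations in [14].

**Proposition 1.** *Let $\mathcal L$ be a set of sign pairs containing all critical pairs, and let $\tau\in[0,1]$.*

*(a) If $\mathbf A(\tau)$ is regular, then the hull of the solution set of $\mathbf A(\tau)x=\mathbf b(\tau)$ is the interval hull of the points $A_{yz}(\tau)^{-1}b_y(\tau)$, $(y,z)\in\mathcal L$.*

*(b) $\mathbf A(\tau)$ is singular if and only if $\det A_{yz}(\tau')=0$ for some $(y,z)\in\mathcal L$ and some $\tau'\in(0,\tau]$.*

*Proof.* Let $\mathbf A(\tau)$ be regular, and consider any right-hand side $[b'-\beta,b'+\beta]$ with $\beta>0$. For $\sigma=\pm1$, let $x$ maximize $\sigma x_i$ over the compact solution set, and choose $z$ with $D_zx\ge0$. The polyhedron
$$\{x':\ |A^cx'-b'|\le\tau A^\Delta D_zx'+\beta\}$$
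contains $x$ and lies in the solution set. Hence $x$ solves a linear program over it.

Since $\beta>0$, the two inequalities of one row cannot both be active at $x$. Let $\lambda$ be the difference of their multipliers, and choose $y$ with $D_y\lambda\ge0$. Duality gives
$$A_{yz}(\tau)^T\lambda=\sigma e_i,\qquad \sigma x_i=\lambda^T(b'+D_y\beta),\qquad A^cx-b'\in\operatorname{Sgn}(\lambda)\circ(\tau A^\Delta|x|+\beta).\tag{5}$$

(a) Take $b'=b^c$ and $\beta=\tau b^\Delta+\eta e$. Let $\eta\downarrow0$ along a sequence on which $y$ and $z$, and hence $\lambda$, are constant and $x$ converges. The limit $x$ maximizes $\sigma x_i$ for $\eta=0$, and $(x,-1,\lambda,\tau)$ is $i$-critical. By (5), $x_i=(A_{yz}(\tau)^{-1}b_y(\tau))_i$. Conversely, all the listed points are solutions.

(b) Sufficiency is clear. For necessity, let $\tau^*>0$ be the least value for which $\mathbf A(\tau^*)$ is singular, and let $x^0\neq0$ satisfy $|A^cx^0|\le\tau^*A^\Delta|x^0|$. Apply (5) with $\tau'\uparrow\tau^*$, $b'=0$ and $\beta=e$. The solution sets contain larger and larger multiples of $x^0$. So along some sequence, $i,\sigma,y,z$ are constant and $\sigma x_i=\|\lambda\|_1\to\infty$.

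Normalize $x$ and $\lambda$ and pass to limits $\hat x,\hat\lambda$. Since $\operatorname{Sgn}$ has a closed graph, $(\hat x,0,\hat\lambda,\tau^*)$ is $i$-critical. Moreover, $A_{yz}(\tau^*)^T\hat\lambda=0$. ∎

We now write the critical points as fixed points. Assume (2) and $n\ge1000$, and put
$$k:=4\lceil4\ell/\ln\ell\rceil,\qquad m:=n-k .$$
For each $i$, fix in advance a set $I\ni i$ of $k$ indices. Let $C_1$ consist of the columns of $A^c$ outside $I$. Let $C_0$ consist of the columns in $I$ followed by $b^c$. Denote the corresponding radii by $\Delta_1$ and $\Delta_0$. Let the columns of $\Pi\in\mathbb R^{n\times k}$ be an orthonormal basis of $\ker C_1^T$, computed from $C_1$ alone. Define
$$N:=(C_1^TC_1)^{-1}C_1^T,\qquad F:=-NC_0/\sqrt n,\qquad Z:=\Pi^TC_0,$$
$$G:=\begin{pmatrix}0&N\\N^T&0\end{pmatrix},\qquad W:=\begin{pmatrix}0&\Delta_1^T\\\Delta_1&0\end{pmatrix}.$$
We index $G$ and $W$ by $V=V_1\cup V_2$, where the two *sides* have sizes $|V_1|=m$ and $|V_2|=n$.

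Given an $i$-critical point, let $q$ be the part of $x$ outside $I$, and put
$$p:=\sqrt n\,(x_I,\xi),\qquad a:=\Pi^T\lambda,\qquad \mu:=C_1^T\lambda,\qquad w:=A^cx+\xi b^c .$$
We call $\pi:=(p,a,\tau)$ the *parameter*, and we write
$$h:=(q,\lambda),\qquad u:=(\mu,w),\qquad f:=(Fp,\Pi a),\qquad d:=(0,\Delta_0|p|/\sqrt n).$$
Since $NC_1=I_m$ and $N^TC_1^T=I_n-\Pi\Pi^T$, conditions (3) and (4) imply
$$h=f+Gu,\qquad u\in\tau\operatorname{Sgn}(h)\circ(W|h|+d).\tag{6}$$
The information not used in (6) is carried by the *residuals*
$$\varrho_1(\pi,u):=Zp-\sqrt n\,\Pi^Tw,\qquad \varrho_2(\pi,u):=(Z^Ta-\sqrt nF^T\mu)_{I\setminus\{i\}}.$$
At a critical point, $\varrho_1=0$ and $\varrho_2=(C_0^T\lambda)_{I\setminus\{i\}}$. Thus $|\varrho_2|\le\omega\|\lambda\|e$ by (4).

Finally, put
$$\nu:=\|N\|_F,\qquad\theta:=\sqrt n\,\nu\omega,\qquad r_v:=\left(\frac1n+\frac{\|G_{v*}\|^2}{\nu^2}\right)^{1/2}\quad(v\in V).$$
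Then $\|r\|\le2$, $|G|e\le\sqrt n\,\nu r$, and $|G||g|\le\nu\|g\|r$ for every vector $g$. The rows and columns of $W$ have norm at most $\omega$, so
$$W|g|\le\omega\|g\|e,\qquad |G|W|g|\le\theta\min\{\|g\|,\|g\|_1/\sqrt n\}\,r.\tag{7}$$
Similarly,
$$\|d\|\le\omega\|p\|_1/\sqrt n,\qquad |G|d\le\theta\|p\|_1\,r/n.\tag{8}$$

For a box $\boldsymbol\pi=(\mathbf p,\mathbf a,\boldsymbol\tau)$, evaluate $\mathbf f$ and $\mathbf d$ in interval arithmetic. The *sign operator* generates the boxes $\mathbf h^0:=\mathbf f+\frac14[-r,r]$ and
$$\mathbf u^t:=\boldsymbol\tau\operatorname{Sgn}(\mathbf h^t)\circ(W|\mathbf h^t|+\mathbf d),\qquad \mathbf h^{t+1}:=\mathbf h^t\cap(\mathbf f+G\mathbf u^t).\tag{9}$$
We say that $\boldsymbol\pi$ *survives $t$ steps* if $\mathbf h^t\ne\emptyset$ and, in interval arithmetic,
$$1\in\|F\mathbf p\|^2,\qquad1\in\|\mathbf a\|^2,\qquad0\in\varrho_1(\boldsymbol\pi,\mathbf u^t),\qquad0\in\varrho_2(\boldsymbol\pi,\mathbf u^t)+[-2\omega,2\omega]e.\tag{10}$$
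Here the squared norm of a box means its exact range over the box.

**Theorem 3.** *Suppose, in addition, that*
$$\theta\le1/12,\qquad\sigma_{\min}(F)\ge1/\ell.\tag{11}$$
*Every $i$-critical point can be rescaled, without changing its signs, so that its parameter lies in*
$$\mathbf P:=[-\ell,\ell]^{k+1}\times[-1,1]^k\times[0,1]$$
*and the following holds. Every box containing this parameter survives any number $t$ of steps, and $h\in\mathbf h^t$.*

*Proof.* If $p=0$, then $q=Nw$ and $|w|\le\omega\|q\|e$. Hence $\|q\|\le\theta\|q\|$ and $(x,\xi)=0$, a contradiction. In the same way, $a\ne0$.

Multiply $(x,\xi)$ and $\lambda$ by positive numbers so that $\|Fp\|=\|a\|=1$. Then $\|p\|\le\ell$, so $\pi\in\mathbf P$ and $\|p\|_1\le\ell\sqrt{k+1}\le n$. By (6)–(8),
$$|h-f|\le\theta(\|h\|+1)r,\qquad\text{whence}\qquad\|h\|\le\sqrt2+(\|h\|+1)/6 .$$
Therefore $\|h\|\le2$ and $|h-f|\le r/4$, so $h\in\mathbf h^0$. By (6) and induction, $h\in\mathbf h^t$ and $u\in\mathbf u^t$ for all $t$. The tests (10) hold at the point itself, so they hold for the box. ∎

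## 3 Sign method

We combine the operator with subdivision of $\mathbf P$. Put $T:=\lceil\log_2n\rceil$.

**Algorithm 1.**

1. If $A^c$ is singular, report singularity and stop. If $n<1000$, or (2) fails, or (11) fails for some $i$, let $\mathcal L$ contain all sign pairs and go to step 4.
2. For each $i$, cut every edge of $\mathbf P$ into $\ell^4$ equal parts to obtain the *cells* of level $0$. For $t=0,\dots,T$, discard the cells of level $t$ that do not survive $t$ steps. If $t<T$, bisect all edges of the remaining cells to obtain the cells of level $t+1$.
3. For each $i$ and each surviving cell of level $T$, add to $\mathcal L$ all pairs $(y,z)$ such that $((z_j)_{j\notin I},y)\in\operatorname{Sgn}(\mathbf h^T)$. The signs $z_I$ are arbitrary.
4. Using Sturm sequences, check whether $\det A_{yz}(\tau)$ has a root in $(0,1]$ for some $(y,z)\in\mathcal L$. If so, report singularity. Otherwise, return the interval hull of the points $A_{yz}(1)^{-1}b_y(1)$, $(y,z)\in\mathcal L$.

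By Theorem 3, $\mathcal L$ contains all critical pairs. By Proposition 1, the algorithm is therefore correct on every input. Its cost is polynomial in $n$, in the number of surviving cells, and in the number of pairs generated in step 3. It remains to bound these two numbers.

### 3.1 Properties

From now on we work in the Gaussian model, $i$ is fixed, and $n$ is sufficiently large. Note that $k=o(\ell)$ and $\ell^k\le n^{17}$. We put $\varepsilon_t:=2^{-t}$.

Let $\zeta$ be uniform on the unit sphere of $\mathbb R^{n'}$, and let $J$ be a set of $\kappa\geq1$ coordinates. Then, for $\gamma>0$,
$$\mathbb E\exp(n'\|\zeta_J\|^2/4)\le2^{\kappa/2},\qquad \mathbb P(\|\zeta_J\|^2\le\gamma)\le(3\gamma n'/\kappa)^{\kappa/2}.\tag{12}$$
The first bound follows from $\mathbb E\exp(\chi^2_\kappa/4)=2^{\kappa/2}$ by Jensen's inequality, conditioning on the direction of a Gaussian vector. The second follows from [2, Lemma 2.2].

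We also use the following bound [3]. With probability at least $1-2\exp(-t^2/2)$, all singular values of a standard Gaussian $n_1\times n_2$ matrix, $n_1\geq n_2$, are within $\sqrt{n_2}+t$ of $\sqrt{n_1}$.

Let $\mathcal E$ be the event that

- (E1) the rows of $W$ have norm at most $\omega$;
- (E2) $\nu^2\le2n\sqrt\ell/k$;
- (E3) the rows of $F$ and $\Pi$ have norm at most $\ell/\sqrt n$;
- (E4) $\sigma_{\min}(F)\ge1/(6\sqrt\ell)$.

This event depends only on $C_1$ and $F$. It implies (7), (11), and $\theta^2\le2\ell^{3/4}/k=o(1)$. Condition (2) implies (E1).

**Lemma 1.** *With probability $1-O(n^{-2})$, conditions (E2)–(E4) hold and $\|Z\|\le\ell$.*

*Proof.* The number $\|N_{j*}\|^{-1}$ is the distance of the $j$th column of $C_1$ from the span of the others. Hence $\|N_{j*}\|^{-2}\sim\chi^2_{k+1}$, and
$$\mathbb E\|N_{j*}\|^{k/2}=\prod_{l=1}^{k/4}(k+1-2l)^{-1}\le(2/k)^{k/4}\le n^{-3}.$$
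As in [6], Minkowski's inequality gives $\mathbb E\nu^{k/2}\le(2n/k)^{k/4}$. By Markov's inequality, (E2) fails with probability at most $\ell^{-k/8}\le n^{-2}$. Also, all $\|N_{j*}\|\le1$ except with probability $n^{-2}$.

Given $C_1$, we have $n\|F_{j*}\|^2\sim\|N_{j*}\|^2\chi^2_{k+1}$ and $\|Z\|_F^2\sim\chi^2_{k(k+1)}$. Further, $\|\Pi_{v*}\|$ is distributed as $\|\zeta_J\|$ with $n'=n$ and $\kappa=k$. Since $k^2=o(\ell^2)$, the exponential moments above give (E3) and $\|Z\|\le\ell$, except with probability $\exp(-\Omega(\ell^2))$.

Finally, $nF^TF$ is distributed as $\Gamma^T(C_1^TC_1)^{-1}\Gamma$, where $\Gamma$ is an independent standard Gaussian $m\times(k+1)$ matrix. Let $Y$ be an orthonormal basis of the range of $\Gamma$. By rotation invariance, $(Y^T(C_1^TC_1)^{-1}Y)^{-1}$ is distributed as a Schur complement of $C_1^TC_1$. This is the Gram matrix of $k+1$ columns of $C_1$ projected orthogonally to the other columns. It therefore has the law of $\Gamma'^T\Gamma'$, where $\Gamma'$ is standard Gaussian of size $(2k+1)\times(k+1)$.

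With probability $1-O(n^{-2})$, we have $\sigma_{\min}(\Gamma)\ge\sqrt n/2$ and $\|\Gamma'\|\le3\sqrt\ell$. This gives (E4). ∎

We compare the interval iteration with a real one. Call $\pi=(p,a,\tau)$ *admissible* if $\tau\in[0,1]$ and both $\|Fp\|$ and $\|a\|$ lie in $[\frac12,2]$. Define
$$\psi(g):=\tau\operatorname{sgn}(g)\circ W|g|,\qquad g^0:=f,\qquad g^{t+1}:=f+G\psi(g^t).$$
On $\mathcal E$ and for admissible $\pi$, we have $\|f\|\le3$. Then (7) gives, by induction,
$$|g^t-f|\le5\theta r\le r,\qquad\|g^t\|\le5.\tag{13}$$

To measure the influence of a set $J\subseteq V$, we introduce its *size*
$$s(J):=\sum_{j\in J}(r_j^2+f_j^2)+\max_{v\in V}\frac{\|G_{vJ}\|^2}{\nu^2r_v^2}.$$
The size is monotone and subadditive. Let $e_J$ be the indicator vector of $J$. The Cauchy–Schwarz inequality and (13) give
$$|J|\le n\,s(J),\qquad |G|e_J\le\sqrt n\,\nu\,s(J)\,r,\qquad\|g^t_J\|_1\le2\sqrt n\,s(J).\tag{14}$$

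The signs in doubt at step $t$ are those in
$$M_t:=\{v\in V:\ |g^t_v|\le\varepsilon_tr_v\}.$$
Put $K:=4\cdot10^6$. We call $\pi$ *$t$-good* if $s(M_j)\le K\varepsilon_j$ for all $j\le t$. For a given $\pi$, this property depends only on $C_1$ and $F$.

A *probe* is a parameter in which $p$, $\tau$ and $\|a\|$ are deterministic, while the direction of $a$ is uniform and independent of the data. Probes occur only in the analysis. For a probe and orthogonal matrices $Q_1,Q_2$, the map
$$(C_1,C_0,\Pi a)\mapsto(Q_2C_1Q_1^T,\ Q_2C_0,\ Q_2\Pi a)\tag{15}$$
preserves the joint distribution. It takes $(G,f)$ to $(QGQ^T,Qf)$, where $Q=\operatorname{diag}(Q_1,Q_2)$.

The next lemma is the main step. Its difficulty is that $g^t$ depends on all the data through $t$ discontinuous steps.

**Lemma 2.** *Let $\pi$ be a probe and $n\varepsilon_t\ge\ell$. The probability that $\mathcal E$ holds and $\pi$ is admissible but not $t$-good is at most $\exp(-n\varepsilon_t)$.*

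*Proof.* It suffices to bound by $\exp(-2n\varepsilon_t)$ the probability that goodness fails for the first time at step $t$; we then sum over the steps. Write $\varepsilon:=\varepsilon_t$ and $S:=K\varepsilon/2$. We proceed in four parts.

1) *The size of a fixed set.* Let $J$ lie in a side $V_\alpha$, and let $\pi$ be admissible. Then $s(J)\le|J|/n+6X$, where $X$ is the maximum of at most $n+2$ ratios $\|Y_{J*}\|_F^2/\|Y\|_F^2$. Here $Y$ runs over $G_{V_\alpha*}$, $f_{V_\alpha}$, and the columns $G_{V_\alpha v}$ with $v\notin V_\alpha$.

By (15), each ratio is a convex combination of variables distributed as $\|\zeta_J\|^2$, with $n'\ge n/2$. Jensen's inequality and (12) yield, for every $S'>0$,
$$\mathbb P(\pi\text{ admissible},\ s(J)>S')\le2n\exp(|J|-nS'/48).\tag{16}$$
Call a set of consecutive indices in one side a *block*. By (16), except with probability $4n^3\exp(-nS/48)$, every block $B$ satisfies
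$$s(B)\le48|B|/n+S.\tag{17}$$

2) *A witness of failure.* Suppose that $\mathcal E$ and (17) hold, that $\pi$ is admissible, and that goodness first fails at step $t$. Then $s(M_t\cap V_\alpha)>S$ for one of the sides. Choose a minimal set $J\subseteq M_t\cap V_\alpha$ with $s(J)>S$, and put $\kappa:=|J|$. By minimality, (14), and (17) for singletons,
$$\kappa\le nS+1\le2nS,\qquad s(J)\le3S .$$
By (13), $\|g^t_{V_\alpha}\|\ge1/3$. The side is covered by at most $2n/\kappa$ blocks of length $\kappa$, so one such block $B$ has $\|g^t_B\|^2\ge\kappa/(18n)$. The set $H:=J\cup B$ satisfies
$$\kappa\le|H|\le2\kappa,\qquad S<s(H)\le100S.$$

3) *Leaving out $H$.* Let $\tilde W$ arise from $W$ by setting the rows and columns in $H$ to zero. Define $\tilde\psi$ and $\tilde g^j$ in the same way as $\psi$ and $g^j$, with $\tilde W$ in place of $W$. We claim that
$$|\tilde g^j-g^j|\le\varepsilon_jr\qquad(j\le t).$$
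This is trivial for $j=0$. Assume it for some $j<t$. Then $\|\tilde g^j\|\le7$, and $\tilde g^j$ and $g^j$ have the same signs outside $M_j$. Thus
$$|\tilde\psi(\tilde g^j)-\psi(g^j)|\le W|\tilde g^j-g^j|+W(e_H\circ|g^j|)+12\omega\,e_{M_j\cup H}.$$
Multiplying by $|G|$ and using (7) and (14), we obtain
$$|\tilde g^{j+1}-g^{j+1}|\le\theta\bigl(2\varepsilon_j+14s(H)+12s(M_j)\bigr)r\le\theta(2+712K)\varepsilon_jr\le\varepsilon_{j+1}r,$$
because $\theta=o(1)$. This proves the claim. Since $J\subseteq M_t$, it follows that
$$s(H)>S,\qquad\|\tilde g^t_H\|\ge\sqrt{\kappa/(18n)}-10\varepsilon\sqrt S,\qquad\|\tilde g^t_J\|^2\le12\varepsilon^2S.\tag{18}$$

4) *Rotating $H$.* Now fix $J$ and $B$ in advance. We bound the probability that $\pi$ is admissible and (18) holds, no longer assuming $\mathcal E$. Apply (15) with an independent Haar orthogonal matrix $Q$ acting only on the coordinates in $H$.

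This changes only the columns of $C_1$, or only the rows of $(C_1\,|\,C_0)$, that are indexed by $H$. Each radius depends only on its own midpoint, so $\tilde W$ does not change. Moreover, $\tilde\psi(Qg)=\tilde\psi(g)=Q^T\tilde\psi(g)$. By induction, $\tilde g^t$ is replaced by $Q\tilde g^t$. Admissibility, $s(H)$ and $\|\tilde g^t_H\|$ are all unchanged, whereas the direction of $\tilde g^t_H$ becomes uniform.

Put $\gamma:=7200\varepsilon^2nS/\kappa$. If $\gamma\le1$, then (18) implies $\|\tilde g^t_H\|^2\ge\kappa/(72n)$ and
$$\|\tilde g^t_J\|^2\le0.12\,\gamma\,\|\tilde g^t_H\|^2 .$$
By (12), this has probability at most $\gamma^{\kappa/2}$ with respect to $Q$. The same bound is trivial for $\gamma>1$. Together with (16) for $H$, the probability in question is at most
$$2n\exp(2\kappa-nS/48)\,\gamma^{\kappa/2}.$$
Using $\binom n\kappa\le(3n/\kappa)^\kappa$ and $\varepsilon=2S/K$, we get
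$$\binom n\kappa\exp(2\kappa)\gamma^{\kappa/2}\le\left(\frac{4000}K\Bigl(\frac{nS}\kappa\Bigr)^{3/2}\right)^\kappa=\left(\frac{nS}{100\kappa}\right)^{3\kappa/2}\le\exp(nS/100).$$
Sum over the two sides, over $\kappa$, and over the at most $n$ choices of $B$, and add the probability that (17) fails. The total is at most $8n^3\exp(-nS/100)\le\exp(-2n\varepsilon)$. ∎

Next we show that a good parameter controls the interval iteration on nearby cells. A cell of level $t$ is *near* $\pi$ if all its points are within distance $2\varepsilon_t\ell^{-2}$ of $\pi$.

**Lemma 3.** *Assume (2), $\mathcal E$ and $\|Z\|\le\ell$. Let $\pi$ be admissible and $j$-good, where $n\varepsilon_j\ge\ell$. If a cell of level $t\ge j$ is near $\pi$ and survives $t$ steps, then*
$$\mathbf h^t\subseteq g^j+\varepsilon_j[-r,r],$$
*and both residuals at $(\pi,\psi(g^j))$ have norm at most $\ell^2\varepsilon_j$.*

*Proof.* By (E3), $\operatorname{mag}(\mathbf f-f)\le\varepsilon_tr/4$. By (E4), every point of the cell has $\|p'\|_1\le\sqrt{k+1}\,(12\sqrt\ell+1)\le\ell$.

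We show by induction that $\mathbf h^l\subseteq g^l+\varepsilon_l[-r,r]$ for $l\le j$. The case $l=0$ is clear. If the inclusion holds for $l$, then the signs in $\mathbf h^l$ outside $M_l$ are those of $g^l$. By (7) and (13),
$$\operatorname{mag}(\mathbf u^l-\psi(g^l))\le7\omega\varepsilon_le+12\omega e_{M_l}+\operatorname{mag}(\mathbf d).\tag{19}$$
By (8), (14) and $\ell\le n\varepsilon_l$, the product of $|G|$ with the right-hand side is at most $\theta(8+12K)\varepsilon_lr\le\varepsilon_lr/4$. Adding the error in $\mathbf f$ completes the induction. The first claim follows because the boxes are nested.

For $l=j$, the right-hand side of (19) has 1-norm $O(n\omega\varepsilon_j)=O(\ell^{1/8}\varepsilon_j)$. We also have $\mathbf u^t\subseteq\mathbf u^j$, and the entries of $\sqrt nF$ and $\sqrt n\,\Pi$ are at most $\ell$ in absolute value. Hence (10) bounds every entry of either residual by
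$$2\omega+2\varepsilon_t/\ell+O(\ell^{9/8}\varepsilon_j)=O(\ell^{9/8}\varepsilon_j).$$
Each residual has at most $k$ entries, which proves the second claim. ∎

Small residuals are unlikely, because the real iteration does not use $Z$.

**Lemma 4.** *Let $\pi$ be a probe, $j\ge0$ and $\eta>0$. Condition on values of $(C_1,F,a)$ for which $\mathcal E$ holds and $\pi$ is admissible. Then both residuals at $(\pi,\psi(g^j))$ have norm at most $\eta$ with probability at most $(2\ell\eta)^{2k-2}$.*

*Proof.* Since $N\Pi=0$, the matrix $Z$ is standard Gaussian and independent of $(C_1,F,a)$. The conditioning fixes $\psi(g^j)$.

Consider the $k-1$ variables $(Z^Ta)_l$ with $l\in I\setminus\{i\}$, and the $k-1$ variables $o^TZp$, where $o$ runs over an orthonormal basis of $a^\perp$. They are independent and normal, with standard deviations $\|a\|\ge1/2$ and $\|p\|\ge1/(2\|F\|)\ge1/(2\ell)$, respectively. If both residuals have norm at most $\eta$, each of these variables lies in a fixed interval of length $2\eta$. For each variable this has probability at most $2\ell\eta$. ∎

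### 3.2 Running time

*Proof of Theorem 1.* For each level $t\le T$, choose a deterministic $\varepsilon_t\ell^{-2}$-net in the set
$$[-\ell,\ell]^{k+1}\times\{a:\|a\|\le1\}\times[0,1].$$
By the volume bound, it can be chosen with at most $(\ell^4/\varepsilon_t)^{2k+2}$ points. Rotate the $a$-parts of all points by one independent Haar orthogonal matrix. The result is still a net, and its points are probes.

A cell of level $t$ has diameter at most $\varepsilon_t\ell^{-2}$. If it survives, it contains a point with $\|a\|=1$, so it is near a probe of level $t$. On $\mathcal E$, this probe is admissible by (E3) and the first two tests in (10). The edges of a cell have length at least $\varepsilon_t\ell^{-4}$, so at most $(4\ell^2)^{2k+2}=n^{O(1)}$ cells of level $t$ are near one probe.

Let $t_1$ be the last level with $n\varepsilon_{t_1}\ge\ell^2$. The total number of probes is $\exp(O(k\ell))=\exp(o(\ell^2))$. By Lemma 2, except with probability $O(n^{-2})$, all admissible probes are $t_1$-good whenever $\mathcal E$ holds.

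For a probe of level $t$, put $j:=\min\{t,t_1\}$. Since $\varepsilon_T\ge1/(2n)$, we have $\varepsilon_j\le4\ell^2\varepsilon_t$. Call the probe *active* if $\mathcal E$ holds, the probe is admissible, and both residuals at $(\pi,\psi(g^j))$ have norm at most $\ell^2\varepsilon_j$. By Lemma 4, its conditional probability of being active, given $(C_1,F,a)$, is at most $(8\ell^5\varepsilon_t)^{2k-2}$. Summing this bound over the probes of level $t$ gives
$$(\ell^4/\varepsilon_t)^{2k+2}(8\ell^5\varepsilon_t)^{2k-2}\le\ell^{20k}\varepsilon_t^{-4}\le n^{345}.\tag{20}$$
By Markov's inequality, except with probability $O(n^{-2})$, every level has at most $n^{348}$ active probes.

Let $t_2$ be the last level with $n\varepsilon_{t_2}\ge347\ell$. Whether a probe is $t_2$-good is determined by $(C_1,F,a)$, so the bounds of Lemmas 2 and 4 can be multiplied. By (20), the expected number of probes of level $T$ that are active but not $t_2$-good is at most
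$$n^{345}\exp(-347\ell)\le n^{-2}.$$

Suppose now that (2) holds and that none of the exceptional events above, or in Lemma 1, occurs. Then $\mathcal E$ and (11) hold. By Lemma 3, every surviving cell is near an active probe, so there are $n^{O(1)}$ surviving cells.

Every surviving cell of level $T$ is, moreover, near an admissible $t_2$-good probe. By Lemma 3 with $j=t_2$, the inclusion $0\in\mathbf h^T_v$ is possible only for $v\in M_{t_2}$. By (14),
$$|M_{t_2}|\le Kn\varepsilon_{t_2}\le694K\ell .$$
The cell therefore contributes at most $2^{k+694K\ell}=n^{O(1)}$ pairs to $\mathcal L$.

All constants are absolute, and the exceptional events have total probability $O(n^{-2})$. A union bound over $i$ finishes the proof. ∎

### 3.3 Equal tolerances

*Proof of Theorem 2.* Put $\delta_0:=\omega/(2\sqrt n)$, and build the list $\mathcal L$ for the radii $\delta_0E$. With probability $1-o(1)$, all rows and columns of $E$ have norm at most $2\sqrt n$. Thus (2) holds and $\mathcal L$ is found in $n^{O(1)}$ operations.

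By Proposition 1, this one list solves the system for every $\delta\le\delta_0$. It also decides whether $\mathbf A$ is singular at $\delta_0$. If so, $\mathbf A$ is singular for every larger $\delta$. If not, we use all sign pairs. It remains to show that singularity at $\delta_0$ has probability $1-o(1)$.

Let $u_n$ be a left singular vector of $A^c$ for $\sigma_{\min}(A^c)$. Put $y:=\operatorname{sgn}(u_n)$ and $x:=(A^c)^{-1}y$. Then $\|x\|\ge\|u_n\|_1/\sigma_{\min}(A^c)$. By rotation invariance, $u_n$ and $x$ may be taken to have uniformly distributed directions. By Edelman's theorem [4], $\sqrt n\,\sigma_{\min}(A^c)$ converges in distribution to a positive finite random variable. Let $E_1$ consist of the first $n$ columns of $E$. With probability $1-o(1)$:

- $\|u_n\|_1\ge\sqrt n/2$ and $\sigma_{\min}(A^c)\le\ell^{1/16}/\sqrt n$;
- at least $n/2$ entries of $|x|$ are at least $\|x\|/(2\sqrt n)$;
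- in every row of $E_1$, at least $3n/4$ entries are at least $1/4$.

The last two statements follow from binomial concentration, since a standard normal variable exceeds $1/2$ and $1/4$ in absolute value with probabilities above $0.6$ and $0.8$, respectively. Consequently,
$$\delta_0E_1|x|\ge\frac{\delta_0\sqrt n\,\|x\|}{32}\,e\ge\frac{\ell^{1/16}}{128}\,e\ge e=|A^cx|,$$
and $\mathbf A$ is singular at $\delta_0$.

For the all-ones matrix, $\det(A^c-\delta yz^T)=\det(A^c)\,(1-\delta z^T(A^c)^{-1}y)$. By Proposition 1(b), the regularity radius is then
$$1\big/\max_{(y,z)\in\mathcal L}z^T(A^c)^{-1}y.$$
∎

The following example shows that the tractability does not come from the solution set meeting few orthants.

**Example 1.** Let all radii equal $\delta$, where $n^{-8/5}\le\delta\le n^{-3/2}/\ell$. With probability $1-o(1)$ we have $n\delta<\sigma_{\min}(A^c)$, so $\mathbf A$ is regular.

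The vector $x:=(A^c)^{-1}b^c$ has a uniformly distributed direction. Put $\kappa:=\lceil n^{1/6}\rceil$. With probability $1-o(1)$, all entries of $|A^c|$ are at most $\ell$, we have $\|x\|_1\ge\sqrt n\|x\|/2$, and at least $\kappa$ entries of $x$ satisfy $0<|x_j|\le2\kappa n^{-3/2}\|x\|$. Fix $\kappa$ such entries, and change the signs of any subset of them. The resulting vector $x'$ satisfies
$$|A^cx'-b^c|\le4\kappa^2\ell\,n^{-3/2}\|x\|\,e\le\delta\|x'\|_1e .$$
By (1), $\Sigma$ meets at least $2^{n^{1/6}}$ open orthants. Any method that visits all orthants met by $\Sigma$ takes superpolynomial time here, whereas Theorem 2 applies.

## 4 Conclusion

We introduced an interval operator for the primal and dual signs of extremal solutions, and a method that uses it to solve interval linear equations without enlarging the solution set. For Gaussian midpoints with equal absolute or relative tolerances, the method finds the exact hull or detects singularity in polynomially many real operations, with probability tending to one. The result holds for every value of the tolerance, including values arbitrarily close to the regularity radius.

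The constants in the proof are far too large for computation, and we report no numerical experiments. The analysis relies on rotation invariance, so it does not cover the uniformly distributed midpoints used in the experiments of [8], or small random perturbations of a given matrix. These cases remain open, as do radii outside (2) other than equal tolerances, and a polynomial bound on the expected running time.

## References

[1] M. Černý, M. Rada, and O. Sokol. The NP-hard problem of computing the maximal sample variance over interval data is solvable in almost linear time with high probability. arXiv:1905.07821.

[2] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 22:60–65, 2003.

[3] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, pages 317–366. North-Holland, 2001.

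[4] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 9:543–560, 1988.

[5] A. V. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. In *Proc. 16th ACM STOC*, pages 359–368, 1984.

[6] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53:217–288, 2011.

[7] D. Hartman and M. Hladík. Regularity radius: properties, approximation and a not a priori exponential algorithm. arXiv:1806.09988.

[8] M. Hladík. A new operator and method for solving interval linear equations. arXiv:1306.6739.

[9] C. Jansson. Calculation of exact bounds for the solution set of linear interval systems. *Linear Algebra Appl.*, 251:321–340, 1997.

[10] A. V. Lakeyev and V. Kreinovich. If input intervals are small enough, then interval computations are almost always easy. *Reliab. Comput.*, Supplement (APIC'95), 1995.

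[11] S. Ning and R. B. Kearfott. A comparison of some methods for solving linear interval equations. *SIAM J. Numer. Anal.*, 34:1289–1305, 1997.

[12] W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.*, 6:405–409, 1964.

[13] S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Syst.*, 6:1–9, 1993.

[14] J. Rohn. Systems of linear interval equations. *Linear Algebra Appl.*, 126:39–78, 1989.

[15] J. Rohn. Cheap and tight bounds: the recent result by E. Hansen can be made more efficient. *Interval Comput.*, 4:13–21, 1993.

[16] J. Rohn. Linear interval equations: midpoint preconditioning may produce a 100% overestimation for arbitrarily narrow data even in case $n=4$. *Reliab. Comput.*, 11:129–135, 2005.

[17] J. Rohn and V. Kreinovich. Computing exact componentwise bounds on solutions of linear systems with interval data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 16:415–420, 1995.

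[18] S. P. Shary. On optimal solution of interval linear equations. *SIAM J. Numer. Anal.*, 32:610–630, 1995.

[19] Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.*, 28:989–1016, 2018.
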